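# Online Zeroth-Order SNN Training as Streaming Learning: Subspace Dimension Is Memory, Perturbation Count Is Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

An on-chip learner starts from a network prepared offline and adapts it with forward passes alone. The subspace-based zeroth-order (SZO) method of Qin et al. (2026) does so with $q$ Gaussian perturbations per step, inside a fixed $k$-dimensional weight subspace of a spiking neural network (SNN). We determine which families of tasks this rule can learn when the network and the subspace are chosen as well as possible for the family. Assume one fresh sample per step, no momentum and $q\le k$, with dimension, number of steps and loss resolution polynomial in the input length $n$. Then, up to constant factors in $k$ and $q$, SZO learns exactly what a streaming algorithm can learn with $k\log n$ bits of memory while reading $q$ bits from each sample. Computation is unrestricted on both sides, and efficient streaming algorithms yield SNNs of polynomial size. The limitation holds for every architecture, even with exact real weights. It rests on a new inequality showing that an update carries only $O(q+\log n)$ bits, although it is computed from $2q$ loss values of $O(\log n)$ bits each. It follows that SZO with constant $q$ has exactly the power of statistical queries, and that parities need $k=\Theta(n^2/\log n)$ and $q=\Theta(n)$.

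## 1. Introduction

Animals acquire new skills by making limited changes to a nervous system that is largely wired in advance. Neuromorphic engineers would like the same division of labor. A network is prepared offline at any cost, and the chip then runs a rule simple enough to need no backward circuitry.

Qin et al. (2026) gave this idea a concrete form. Their SZO method fixes a $k$-dimensional subspace of the weights of an SNN. At each step it probes the loss along $q$ random directions in that subspace and moves according to the observed differences. With $k$ in the tens, and sometimes with $q=1$, it comes close to backpropagation (BP) on image benchmarks. Their subspace comes from a BP trajectory, and they leave open how to find subspaces that transfer better to downstream tasks.

Behind this lies a more basic question. *If the network and the subspace are prepared as well as possible, what can the chip learn, and how large must $k$ and $q$ be?* Convergence rates to stationary points do not answer it. They suggest that a smaller subspace is better as long as it contains the solutions, and that $q$ only trades variance against steps. Both suggestions turn out to be false.

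We answer the question up to constant factors. Throughout, samples are fresh and the network may be designed for the task family, but not for the individual task. In the summary below, all training resources and the loss resolution are polynomial in the input length $n$.

- **A characterization.** With batch size one, no momentum and $q\le k$, SZO is equivalent to streaming learning with $\Theta(k\log n)$ bits of memory and $\Theta(q)$ bits read per sample (Theorem 5.3).
- **The information in one update.** An update is, up to a small error, dominated by one fixed distribution times $e^{O(q+\log n)}$, whatever the loss function (Proposition 3.1).
- **Few perturbations.** With constant $q$, SZO learns exactly the families learnable from statistical queries, also with mini-batches and momentum. If such a family has $F$ mutually incompatible tasks, the optimal dimension for the online rule is $\Theta(1+\log F/\log n)$ (Corollary 5.4).
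- **Many perturbations.** With $q=O(n)$, SZO on a polynomial-size SNN simulates every efficient learner. For parities, the online rule needs $q=\Theta(n)$ and $k=\Theta(n^2/\log n)$, although $O(n/\log n)$ dimensions can hold every solution (Corollary 5.5).

The closest earlier results are those of Abbe and Sandon (2020) and Abbe et al. (2021), who showed that BP on a designed network can emulate general learning algorithms. The idea of wiring a learner into a network and keeping its state in the weights is theirs. Their emulations control exactly which weights change, whereas every SZO update adds noise to all coordinates. Appendix A discusses further related work.

## 2. Preliminaries

A sample is a pair $\xi=(x,y)\in\{0,1\}^n\times\{1,2\}$. A *task* is a distribution $\mathcal D$ of samples together with a set of acceptable predictors. A learner *learns* a family $(\mathcal F_n)$ of tasks if it outputs an acceptable predictor with probability $1-o(1)$, uniformly over $\mathcal F_n$. One learner *$\delta$-simulates* another if, for every $\mathcal D$, the laws of their output predictors are within total variation distance $\delta$. We always take $\delta\in(0,1/2)$, and $C$ denotes absolute constants.

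### 2.1. Spiking Neural Networks

Our limitations apply to any architecture and any number of time steps. Our constructions use layered leaky integrate-and-fire networks run for one time step from rest. A neuron then fires exactly when its weighted input plus its bias exceeds the threshold $V_{th}$. Two output populations have firing rates $o=(o_1,o_2)$. The more active one gives the prediction, and the constructions use the squared loss $|o-e_y|^2$.

### 2.2. Zeroth-Order Optimization

Write the weights as $\theta_0+Pw$, where $P$ has $k$ orthonormal columns. Let $\mathcal L_\xi(w)$ be the loss on a sample, and $\mathcal L_{\mathcal B}$ its average over a batch. By SZO we mean the randomized variant, SZO-RGE, of Qin et al. It starts from $w_0=w_{-1}=0$ and iterates

$$
g_t=\frac1q\sum_{l=1}^q\frac{\mathcal L_{\mathcal B_t}(w_t+\mu z_l)-\mathcal L_{\mathcal B_t}(w_t-\mu z_l)}{2\mu}\,z_l,\qquad
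w_{t+1}=w_t-\eta g_t+\beta(w_t-w_{t-1}).
\tag{1}
$$

Each step uses a fresh batch $\mathcal B_t$ of $B$ samples and fresh vectors $z_l\sim\mathcal N(0,I_k)$. The output is the predictor at $w_T$.

An *SZO learner* consists of constant hyperparameters, a network, $\theta_0$ and $P$. The last three may be random, independently of the task. Weights are exact real numbers. We make one assumption.

**Assumption 2.1** (Finite loss resolution). There is an integer $\Lambda$ such that each $\mathcal L_\xi$ is a Borel function whose values are multiples of $1/\Lambda$ in $[-\Lambda,\Lambda]$.

This holds for the squared loss on spike counts, and for any loss reported in fixed-point arithmetic. A learner is *online* if $B=1$ and $\beta=0$. It is *polynomial* if $k,q,B,T,\Lambda\le n^{O(1)}$.

### 2.3. Streaming Learners

A streaming learner with *memory* $S$, *bandwidth* $b$ and $N$ samples keeps a state $s_i\in\{0,1\}^S$, with $s_0=0$. In round $i$ it computes

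$$
m_i=\phi_i(s_{i-1},\xi_i)\in\{0,1\}^b,\qquad s_i=G_i(s_{i-1},m_i),
$$

and at the end it outputs a predictor $h_{s_N}$. The maps may depend on a random seed, which is not charged to the memory. The learner has *circuit size* $\mathsf s$ if, for every seed, the maps $\phi_i$, $G_i$ and $(s,x)\mapsto h_s(x)$ have Boolean circuits of total size at most $\mathsf s$.

A *statistical query* (SQ) asks for the probability of an event under $\mathcal D$ (Kearns, 1998). A family is *SQ-learnable* if it can be learned from polynomially many adaptive queries, answered adversarially within an inverse polynomial tolerance.

## 3. Analysis on the Information in One Update

In the online rule, a rescaled update has the form $\sum_l a(z_l)z_l$. The integer-valued function $a$ depends on the sample and the current weights. Sending the $q$ coefficients takes $O(q\log\Lambda)$ bits. The next result shows that much less survives in their weighted sum.

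**Proposition 3.1** (Domination of one update). *Let $A,k,q\ge1$ be integers. Put $J=q^2A^2$, $\lambda=\log(2qA/\delta)$, and*

$$
R=\frac1{J+1}\sum_{j=0}^{J}\mathcal N(0,jI_k),
$$

*where the term $j=0$ is the point mass at the origin. There is $D\ge1$ with $\log D\le C\min\{q+\lambda,\ k\lambda\}$ such that, for every Borel $a:\mathbb R^k\to\{-A,\dots,A\}$ and every Borel set $E$,*

$$
\Pr\Big(\sum_{l=1}^q a(z_l)z_l\in E\Big)\le D\,R(E)+\delta .
$$

No regularity of $a$ is needed, so the discontinuities of spiking networks are allowed. The proof uses the fact that each coefficient depends only on its own perturbation. We write each $z_l$ as a Brownian endpoint plus a drift, and show that the $q$ drifts cannot align.

## 4. The Proposed Construction

We now build a spiking loss on which SZO carries out a given streaming algorithm.

### 4.1. Realizing a Potential with Spikes

Fix integers $\rho\ge1$ and $1/\nu\ge3$. Let $\hat w$ be obtained by clipping each coordinate of $w$ to $[-\rho,\rho]$ and rounding it up to a multiple of $\nu$.

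**Lemma 4.1** (Spiking realization). *Suppose $|U(w;\xi)|\le M$ on $[-\rho,\rho]^k$, where $M\ge1$. There are an SNN and a $k$-dimensional subspace whose squared loss is $\frac58+\frac1{16M}\tilde U$, where*

$$|\tilde U(w;\xi)-U(\hat w;\xi)|\le\nu .$$

*The network predicts the label with the smaller value of $\tilde U$. For given $M$ and $\nu$, its output depends only on $U(\hat w;x,1)$ and $U(\hat w;x,2)$. Its loss resolution is polynomial in $M/\nu$. Its size is polynomial in $n,k,\rho,M,1/\nu$ and the size of a circuit evaluating $U$ on the grid.*

The factor $1/(16M)$ is absorbed into the learning rate, so we regard SZO as running on $\tilde U$.

### 4.2. A Loss That Runs a Streaming Learner

Fix a streaming learner and a power of two $K\ge2$. Identify its states with points of $\{0,\dots,K-1\}^p$, where $p=\lceil S/\log_2K\rceil$ and $s_0=0$. Write $[u]$ for the nearest such point to $u$. Split the coordinates as

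$$w=(c,u^0,u^1,r),$$

with a *clock* $c\in\mathbb R$, two *registers* in $\mathbb R^p$, and a *buffer* $r$. In round $i$, the source register is $u=u^{(i-1)\bmod2}$ and the destination is $u'=u^{i\bmod 2}$.

Divide the half-line $c\ge0$ into *slots* of length $5H$. Let $\psi$ vanish outside $[H,4H]$, equal $1$ on $[2H,3H]$, and be linear on the two remaining intervals. Each slot has an *instruction* $V$. On the slot starting at $c_0$ we set

$$
U_0(w;\xi)=-\min\{c,c_{\rm end}\}+\psi(c-c_0)\,V(w;\xi),
\tag{2}
$$

and $U_0=-c$ for $c<0$. The first term drives the clock forward, and the second executes the instruction. The instructions are as follows.

| Instruction | $V(w;\xi)$ |
|---|---|
| Read | $(1-\alpha_i)\lvert r-1\rvert$ if $\phi_i([u],\xi)=1$, and $\alpha_i\lvert r\rvert$ otherwise |
| Clear | $\lVert r\rVert_1$ |
| Wait | $0$ |
| Write | $\lVert u'-G_i([u],\mathrm{dec}(r))\rVert_1$ |
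| Output | $\mathbb 1\{h_{[u]}(x)\ne y\}$, with $u$ the last register written |

The last slot is Output, and $c_{\rm end}$ is its midpoint.

**One bit per sample.** Here $r$ is a scalar, $\mathrm{dec}(r)=\mathbb 1\{r>1/2\}$, and $U=U_0$. Each round consists of Read and Write. The thresholds $\alpha_i\in(0,1]$ are random and wired into the network. Descent on the mean of the Read instruction compares $\Pr(\phi_i=1)$ with $\alpha_i$.

**Many bits per sample.** Averaging would destroy a long message, so it has to be written in a single step. Let $\lambda=\lceil\log_2(N(S+b)/\delta)\rceil$, and split the message into $\ell=\lceil b/\lambda\rceil$ blocks. By the Gilbert–Varshamov bound, there are $2^\lambda$ normalized sign vectors of length $O(\lambda)$ with pairwise inner products at most $1/2$. We take the length to be a perfect square, so that the entries are rational. The map $\mathrm{enc}$ encodes each block by such a unit vector. The map $\mathrm{dec}$ selects, in each block, the codeword with the largest inner product.

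Each round consists of Clear, Wait and Write. The Wait slot of round $i$ contains a *window* $[c_i,c_i+1/8]$ at a random position. We put $U=U_0$ outside the windows, and inside window $i$ we put

$$
U(w;\xi)=-\frac{1}{4\eta}\langle\sigma,w\rangle,\qquad \sigma=\big(1,0,0,\mathrm{enc}(\phi_i([u],\xi))\big).
\tag{3}
$$

One step in the window writes the codewords and also moves the clock out of the window.

**Theorem 4.2** (SZO simulates streaming learners). *Consider a streaming learner with memory $S$, bandwidth $b$ and $N$ samples.*

*(a) If $b=1$, then for all $q,B\ge1$ and $\beta\in[0,1)$ it is $\delta$-simulated by an SZO learner with these hyperparameters and $k=2p+2$.*

*(b) For any $b$, it is $\delta$-simulated by an online SZO learner with $k=2p+O(b+\lambda)$ and $q=O(b+\lambda)$.*

*In both cases $T$ and $\Lambda$ are polynomial in $N,S,b,K,q,1/\delta$ and $1/(1-\beta)$. The size of the SNN is polynomial in these quantities, in $n$, and in the circuit size of the streaming learner.*

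## 5. Theoretical Analysis

We first state the converse of Theorem 4.2. It does not follow by rounding the weights, because a spiking loss can depend on arbitrarily fine digits of them. We instead use Proposition 3.1 to draw the iterates from lists of points fixed in advance.

**Theorem 5.1** (Streaming learners simulate SZO). *Consider an SZO learner satisfying Assumption 2.1, and let $\lambda=\log(2kqT\Lambda/\delta)$.*

*(a) If it is online, it is $\delta$-simulated by a streaming learner with memory $Ck\lambda$, bandwidth $C(q+\lambda)$ and $T$ samples.*

*(b) For any $B$ and $\beta$, it is simulated exactly by a streaming learner with bandwidth $Cq\log(2\Lambda)$ and $TB$ samples.*

We also need three facts about streaming learners. Parts (a) and (b) below are essentially known (Ben-David and Dichterman, 1998; Steinhardt et al., 2016).

**Lemma 5.2** (Learners that read one bit).

*(a) A learner with memory $S$, bandwidth $b$ and $N$ samples is $\delta$-simulated by one with memory $S+\lceil\log_2(N+1)\rceil$, bandwidth one and $\lceil 2^bN/\delta\rceil$ samples. The new circuit size is polynomial in the old one and the new number of samples.*

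*(b) A family is SQ-learnable if and only if it is learnable with bandwidth one and polynomially many samples.*

*(c) On any given set of $F$ distributions, a learner with bandwidth one and $N$ samples is $\delta$-simulated by one with bandwidth one, memory $\log_2F+O(\log(N/\delta))$ and $\mathrm{poly}(N/\delta)$ samples.*

These results combine into the main theorem.

**Theorem 5.3** (The power of SZO). *Let $1\le q(n)\le k(n)\le n^{O(1)}$. For every family of tasks, the following are equivalent.*

1. *It is learned by a polynomial online SZO learner with subspace dimension $O(k)$ and $O(q)$ perturbations per step.*
2. *It is learned by a streaming learner with memory $O(k\log n)$, bandwidth $O(q)$ and polynomially many samples.*

*If the streaming learner has polynomial circuit size, the SNN can be taken of polynomial size.*

Here and below, implied constants may depend on the degrees of the polynomials. Call tasks *incompatible* if no predictor is acceptable for two of them.

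**Corollary 5.4** (Few perturbations). *Fix constants $q\ge1$ and $\beta\in[0,1)$, and a polynomial batch size $B$.*

*(a) A family is learned by a polynomial SZO learner with these hyperparameters if and only if it is SQ-learnable.*

*(b) If it is SQ-learnable and consists of $F=F(n)$ incompatible tasks, then dimension $O(1+\log F/\log n)$ suffices. Every polynomial online learner needs dimension $\Omega(1+\log F/\log n)$.*

In the *parity family*, $x$ is uniform and the label is determined by $\langle v,x\rangle\bmod 2$ for an unknown $v\in\{0,1\}^n$. A predictor is acceptable if its error is below $1/4$.

**Corollary 5.5** (Many perturbations).

*(a) Every streaming learner with polynomially many samples and polynomial circuit size is $(1/n)$-simulated by a polynomial online SZO learner on a polynomial-size SNN, with $q=O(n)$.*

*(b) Parities are learned by such an SZO learner with $k=O(n^2/\log n)$ and $q=O(n)$.*

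*(c) Every polynomial online SZO learner for parities has $k=\Omega(n^2/\log n)$ and $q=\Omega(n)$. With mini-batches and momentum, it still needs $q=\Omega(n/\log n)$.*

## 6. Discussion on Neuromorphic On-Chip Learning

Within our model, the results say three things about the design of a forward-only learner.

**(1) The subspace is working memory.** It must hold the intermediate state of learning as well as the answer. By Lemma 4.1, a polynomial-size SNN can represent all parities in $O(n/\log n)$ dimensions. Learning them online takes $n$ times more. For SQ-learnable families of incompatible tasks, the dimensions needed to name the task already suffice.

**(2) Perturbations cannot always be traded for steps.** Probing one sample in many directions is strictly more powerful than probing polynomially many fresh samples in one direction each. BP on a designed network learns parities (Abbe and Sandon, 2020), and online SZO matches it exactly when $q$ is at least of order $n$.

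**(3) A finer loss readout adds little information.** Its resolution enters the bandwidth through a single additive term $O(\log\Lambda)$ per step, however many perturbations are used.

## 7. Conclusion

For polynomial online learners with $q\le k$, we characterized up to constant factors what forward-only training in a subspace can learn. Each dimension stores $\Theta(\log n)$ bits, and each perturbation reads $\Theta(1)$ bits. This determines the best that any method of preparing the network and the subspace can achieve in this setting.

**Limitations:** The networks in Theorem 4.2 are designed, and the polynomial overheads are large. We do not show that BP pretraining followed by PCA finds optimal subspaces. The lower bounds assume fresh samples and do not cover repeated epochs. For mini-batches and momentum we prove only the weaker bound of Theorem 5.1(b). We do not characterize the coordinate-wise variant of SZO.

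## A. Related Work

**Zeroth-order theory.** Duchi et al. (2015), Yue et al. (2023) and Qin et al. (2026) bound the cost of optimizing a given loss in terms of its ambient, effective or subspace dimension. We ask instead which tasks become learnable under the best choice of network.

**Universality of simple learning rules.** Abbe and Sandon (2020) emulate efficient learners by SGD, storing the learner's memory in edge weights. Abbe et al. (2021) relate SGD to PAC and SQ learning according to batch size and gradient precision. Both use backpropagated gradients. Feldman (2008) emulates correlational statistical queries by evolution, with a mutation distribution designed for the purpose. Here the perturbations are isotropic Gaussians, the update is the fixed rule (1), and both resources are determined up to constants.

**Memory and communication.** Steinhardt et al. (2016) related bandwidth to statistical queries and proved a linear bandwidth bound for parities. They also simulated $N$ queries of tolerance $\tau$ with memory $O(\log F\cdot\log(N/\tau))$. Lemma 5.2(c) turns this product into a sum when the seed is free, using random thresholds in the spirit of Impagliazzo et al. (2022). The memory bound for parities is due to Raz (2016).

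**Tools.** The drift in Appendix B is that of Föllmer (1985). Lehec (2013) combined such drifts with fixed weights to prove the Shannon–Stam inequality. In our setting the weights depend on the Gaussians, and a tail bound is needed. Rejection sampling from shared random lists follows Harsha et al. (2007).

## B. Proof of Proposition 3.1

Write $Y=\sum_la(z_l)z_l$. Let $|\cdot|$ be the Euclidean norm and $\|\cdot\|$ the norm of $L^2([0,1];\mathbb R^k)$.

**Step 1: one perturbation.** Let $X$ be a standard Brownian motion in $\mathbb R^k$. For each $v$ with $p_v=\Pr(a(X_1)=v)>0$, put $h_v(s,x)=\Pr(a(X_1)=v\mid X_s=x)$. This function is positive, smooth and space-time harmonic for $s<1$. By Doob's $h$-transform, conditionally on $a(X_1)=v$,

$$
X_s=W_s+\int_0^sf_\tau\,d\tau,\qquad f_s=\nabla\log h_v(s,X_s),
$$

where $W$ is a Brownian motion in the filtration of $X$. This holds for every $v$, so $W$ is also a Brownian motion unconditionally. Itô's formula and $h_v\le1$ give

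$$
\int_0^sf\cdot dW+\frac12\int_0^s|f|^2=\log\frac{h_v(s,X_s)}{p_v}\le\log\frac1{p_v}.
$$

Hence the supermartingale $\exp(-\frac12\int_0^sf\cdot dW-\frac18\int_0^s|f|^2)$ is at least $\sqrt{p_v}\exp(\frac18\int_0^s|f|^2)$. Take conditional expectations, let $s\uparrow1$, and average over $v$:

$$
\mathbb E\,e^{\|f\|^2/8}\le\sum_v\sqrt{p_v}\le\sqrt{2A+1}.
\tag{4}
$$

**Step 2: the drifts do not align.** Take $q$ independent copies $(X^l,W^l,f^l)$. Set $z_l=X^l_1$, $a_l=a(z_l)$ and $\mathbf a=(a_1,\dots,a_q)$. Let $F_j=\sum_{l\le j}a_lf^l$. Let $e_j=F_j/\|F_j\|$, or a fixed unit vector if $F_j=0$. Then

$$
\langle f^l,e_{l-1}\rangle=\Gamma_l-\Gamma'_l,\qquad \Gamma_l=\int_0^1e_{l-1}\cdot dX^l,\quad\Gamma_l'=\int_0^1e_{l-1}\cdot dW^l .
$$

The unit vector $e_{l-1}$ depends only on the earlier copies. Each of $X^l$ and $W^l$ is a Brownian motion independent of those copies. So each of $\Gamma$ and $\Gamma'$ is a standard Gaussian vector in $\mathbb R^q$.

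Expanding the square one term at a time gives

$$
\|F_j\|^2=\sum_{l\le j}a_l^2\|f^l\|^2+2\sum_{l\le j}a_l\|F_{l-1}\|(\Gamma_l-\Gamma_l').
$$

Put $F_*=\max_j\|F_j\|$. By Cauchy–Schwarz,

$$F_*^2\le|\mathbf a|^2\max_l\|f^l\|^2+2F_*|\mathbf a|(|\Gamma|+|\Gamma'|),$$

and therefore

$$
F_*\le|\mathbf a|\Big(\max_l\|f^l\|+2|\Gamma|+2|\Gamma'|\Big).
$$

By (4) and Gaussian concentration, with probability at least $1-\delta/2$,

$$
\|F_q\|^2\le\mathcal E\,|\mathbf a|^2,\qquad\mathcal E=C(q+\lambda).
\tag{5}
$$

**Step 3: change of measure.** Condition on a value $\mathbf a\ne0$. The $W^l$ are then independent Brownian motions. So $\tilde W=\sum_la_lW^l/|\mathbf a|$ is a Brownian motion in the joint filtration, and $\tilde f=F_q/|\mathbf a|$ is adapted.

Let $\bar f$ equal $\tilde f$ until $\int_0^s|\tilde f|^2$ reaches $\mathcal E$, and vanish afterwards. Put

$$
\bar Y=|\mathbf a|\Big(\tilde W_1+\int_0^1\bar f\Big),\qquad Z=\exp\Big(-\int_0^1\bar f\cdot d\tilde W-\frac12\|\bar f\|^2\Big).
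$$

On the event (5) we have $\bar Y=Y$. By Girsanov's theorem, $\bar Y\sim\mathcal N(0,|\mathbf a|^2I_k)$ under the measure with density $Z$. Also $\mathbb E[Z^{-1}\mid\mathbf a]\le e^{\mathcal E}$, because $Z^{-1}$ is an exponential martingale times $e^{\|\bar f\|^2}$. Since $|\mathbf a|^2$ is an integer at most $J$, Cauchy–Schwarz gives

$$
\Pr(\bar Y\in E\mid\mathbf a)\le\sqrt{e^{\mathcal E}(J+1)R(E)} .
$$

If $\mathbf a=0$, then $Y=0$ and the same bound holds for $Y$, by the atom of $R$. Using $\sqrt x\le\delta/2+x/(2\delta)$, we obtain the claim with $D=e^{\mathcal E}(J+1)/(2\delta)$. Thus $\log D\le C(q+\lambda)$.

**Step 4: the bound in terms of $k$.** For an integer $v\ne0$, the vector $vz_l$ has density at most $1$ and is independent of the other summands. A union bound over $l$ and $v$ gives

$$
\Pr(Y\in E,\ \mathbf a\ne0)\le2qA\,\mathrm{Leb}(E).
\tag{6}
$$

With probability at least $1-\delta$, we have $|Y|^2\le J\max_l|z_l|^2\le CJ(k+\lambda)$. On this ball the density of $\mathcal N(0,JI_k)$ is at least $(2\pi J)^{-k/2}e^{-C(k+\lambda)}$. Together with the atom of $R$, this proves the claim with $\log D\le Ck\lambda$. Take the smaller of the two values of $D$. ∎

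## C. Proof of Lemma 4.1

Let $I$ be the number of multiples of $\nu$ in $[-\rho,\rho]$. For each coordinate $j$ and each such multiple $g$, use a first-layer neuron with no input and initial bias $V_{th}-g/\sqrt I$. Let column $j$ of $P$ equal $1/\sqrt I$ on these $I$ biases and zero elsewhere. The columns are orthonormal, and the neuron fires exactly when $w_j>g$. So the first layer determines $\hat w$, and further neurons relay $x$.

Put $\tau_y=U(\hat w;x,y)/(16M)$, so that $|\tau_y|\le1/16$. Define

$$
d=\frac{\tau_2-\tau_1}4,\qquad t=\sqrt{\frac1{16}+\frac{\tau_1+\tau_2}4-d^2},\qquad o=\Big(\frac12-t+d,\ \frac12-t-d\Big).
$$

Then $|d|\le1/32$ and $0<t^2\le3/32$, so $o\in[0,1]^2$. Direct expansion gives $|o-e_y|^2=5/8+\tau_y$ for both labels.

Let $Z=\lceil64M/\nu\rceil$. Rounding $o$ to multiples of $1/Z$ changes each loss by at most $4/Z\le\nu/(16M)$. A circuit can therefore find the first pair of multiples of $1/Z$ in $[0,1]^2$ that meets this accuracy for both labels. It displays the pair on two populations of $Z$ neurons.

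Boolean gates and relays are threshold neurons, so the circuit is a layered SNN. Its loss resolution is $Z^2$. Finally, $|o-e_1|^2-|o-e_2|^2=2(o_2-o_1)$, so the more active population is the label with the smaller loss. ∎

## D. Proof of Theorem 4.2

### D.1. Parameters

The seed of the streaming learner is wired into the network. In case (a), let $\gamma=1/\lceil20N/\delta\rceil$, and draw the $\alpha_i$ independently and uniformly from the multiples of $\gamma$ in $(0,1]$. In case (b), let $\gamma=1$. Put

$$
\zeta=\frac1{200k},\qquad H=\frac{4k(K+1)}\gamma,\qquad\rho=c_{\rm end}+1,
$$

$$
\hat\eta=\frac\eta{1-\beta},\qquad T=\Big\lceil\frac{2c_{\rm end}}{\hat\eta}\Big\rceil,\qquad\Upsilon=\sqrt{2\log\frac{20kqT}\delta},\qquad I=\Big\lceil\frac{10N(T+1)}\delta\Big\rceil.
$$

Choose $\hat\eta$, then $\mu$, then $\nu$, as reciprocals of integers satisfying

$$
\frac{600k^3c_{\rm end}\hat\eta}{\zeta^2}\le\frac\delta{10},\qquad
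\frac{3k\Upsilon^2\hat\eta}{1-\beta}\le\frac\zeta8,\qquad
\varrho:=2\mu\Upsilon\le\min\Big\{\zeta,\frac1{3I}\Big\},\qquad
\nu\le\frac{\zeta\mu}{72kc_{\rm end}\Upsilon}.
\tag{7}
$$

Since $\Upsilon^2$ is logarithmic in $1/\hat\eta$, inverse polynomial values suffice. In case (b), let $c_i=c_0+2H+j_i/I$. Here $c_0$ is the start of the Wait slot of round $i$, and the $j_i$ are independent and uniform on $\{1,\dots,I\}$.

The function $U$ is polynomially bounded on $[-\rho,\rho]^k$, uniformly in these random choices. So Lemma 4.1 gives the stated size and resolution.

Let $\Omega$ be the event that every coordinate of every perturbation is at most $\Upsilon$ in absolute value. Then $\Pr(\Omega^c)\le\delta/10$. On $\Omega$, the probes at step $t$ and their roundings to the grid lie within $\varrho$ of $w_t$ in each coordinate.

### D.2. Removing the Noise

Fix $\mathcal D$ and the network. Let $\bar U=\mathbb E_\xi U_0$ and $Q_t=w_t+[-\zeta,\zeta]^k$. Call step $t$ *ordinary* if the following hold:

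- $Q_t\subset[-\rho,\rho]^k$;
- each $U_0(\cdot;\xi)$ is $2$-Lipschitz on $Q_t$ in the $\ell_1$ norm;
- the clock of $w_t$ is farther than $\varrho$ from every window.

Whether a step is ordinary is determined by $w_t$.

At an ordinary step, extend $U_0$ from $Q_t$ to $\mathbb R^k$ by composing with the coordinatewise projection onto $Q_t$. Let $g_t^\circ$ be the estimator in (1) for this extension, with the same batch and perturbations. Gaussian integration by parts in each coordinate gives

$$\mathbb E_t\,g_t^\circ=(1-\vartheta)\Delta_t,\qquad\vartheta=\Pr(\mu|\mathcal N(0,1)|>\zeta)\le\frac1{2T}.$$

Here each $\Delta_{t,j}$ lies between the infimum and the supremum of the difference quotients of $\bar U$ in coordinate $j$ on $Q_t$.

The Lipschitz bound gives $\mathbb E_t(g^\circ_{t,j})^2\le4\,\mathbb E\|z\|_1^2z_j^2\le12k^2$. On $\Omega$ we have $|\tilde U-U_0|\le3k\nu$ at the probes, and hence

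$$
\|g_t-g_t^\circ\|_\infty\le3k\nu\Upsilon/\mu,\qquad\|g_t\|_\infty\le3k\Upsilon^2 .
\tag{8}
$$

Define the *mean path* by $\bar w_0=0$ and

$$
\bar w_{t+1}=\begin{cases}\bar w_t-\hat\eta\Delta_t&\text{if step }t\text{ is ordinary},\\ \bar w_t-\hat\eta g_t&\text{otherwise.}\end{cases}
$$

**Lemma D.1.** *With probability at least $1-\delta/5$, the event $\Omega$ holds and $\|w_t-\bar w_t\|_\infty\le\zeta$ for every $t\le T$ such that either $\beta=0$ or all earlier steps are ordinary.*

*Proof.* The sequence $\tilde w_t=w_t+\frac\beta{1-\beta}(w_t-w_{t-1})$ satisfies $\tilde w_{t+1}=\tilde w_t-\hat\eta g_t$. So $\bar w_t-\tilde w_t$ is the sum, over ordinary steps $s<t$, of

$$
\hat\eta(g_s^\circ-\mathbb E_sg_s^\circ)-\hat\eta\vartheta\Delta_s+\hat\eta(g_s-g_s^\circ).
$$

The first terms form a martingale. By Kolmogorov's inequality and $T\hat\eta\le3c_{\rm end}$, the probability that one of its coordinates ever exceeds $\zeta/4$ in absolute value is at most $192k^3T\hat\eta^2/\zeta^2\le\delta/10$. On $\Omega$, each of the other two sums is at most $\zeta/8$, by (7) and (8).

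If $\beta=0$, then $\tilde w_t=w_t$. If all earlier steps are ordinary, then (8) gives $\|\tilde w_t-w_t\|_\infty\le3k\Upsilon^2\hat\eta/(1-\beta)\le\zeta/8$. ∎

### D.3. Executing a Slot

Work on the event of Lemma D.1. In a Read, Clear or Write slot, call the coordinates being set *active*. With $[u]$ and $\mathrm{dec}(r)$ frozen, $\mathbb E_\xi V$ is a sum of convex $1$-Lipschitz functions, one for each active coordinate. Call their minimizers the *targets*.

**Lemma D.2.** *Suppose that the mean path enters a slot, and that either $\beta=0$ or all earlier steps are ordinary. Suppose also that:*

- *its non-clock coordinates lie in $[-1,K]$;*
- *the values $[u]$ and $\mathrm{dec}(r)$, where the instruction uses them, are constant within $\ell_\infty$-distance $2\zeta$;*
- *each of the convex functions has slope at least $\gamma$ in absolute value away from its target.*

*Then, until the clock of $w_t$ comes within $\varrho$ of a window, the steps are ordinary and the inactive non-clock coordinates of $\bar w$ do not move. The clock of $\bar w$ advances by between $\frac34\hat\eta$ and $\frac54\hat\eta$ per step while it is below $c_{\rm end}-2\zeta$. At the end of the slot, each active coordinate is within $3\zeta$ of its target.*

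*Proof.* We use induction on $t$. Lemma D.1 gives $Q_t\subset\bar w_t+[-2\zeta,2\zeta]^k$. On this cube the discrete arguments are constant and $|V|\le k(K+1)\le H/4$. Near the ends of a slot, $\psi$ vanishes. Hence the step is ordinary. Below $c_{\rm end}$, the difference quotients in the clock lie in $[-\frac54,-\frac34]$, and those in inactive coordinates vanish.

An active coordinate moves by at most $\hat\eta\le\zeta$. It does not move away from its target when it is farther than $2\zeta$ from it. So it stays in $[-1,K]$, which continues the induction. Moreover, once it is within $3\zeta$ of its target, it remains so.

For at least $H/(2\hat\eta)$ steps we have $\psi=1$ on the cube. In each of them, an active coordinate farther than $2\zeta$ from its target approaches it by at least $\gamma\hat\eta$. Since $\gamma H/2\ge K+1$, the coordinate arrives. ∎

### D.4. Completing the Proof

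**Case (a).** Define a run of the streaming learner by

$$\pi_i=\Pr_{\mathcal D}(\phi_i(s_{i-1},\xi)=1),\qquad m_i=\mathbb 1\{\pi_i>\alpha_i\}.$$

The number $\pi_i$ is independent of $\alpha_i$. So this run is within $N\gamma$ of the true run in total variation. Except with probability $2N\gamma$, we have $|\pi_i-\alpha_i|\ge\gamma$ for all $i$.

The mean of the Read instruction is

$$\pi_i(1-\alpha_i)|r-1|+(1-\pi_i)\alpha_i|r|.$$

Its slope is $\alpha_i-\pi_i$ on $(0,1)$, and is at least as large in absolute value outside. Its target is therefore $m_i$. By Lemma D.2 and induction on $i$, Read brings the buffer within $3\zeta$ of $m_i$, and Write brings $u'$ within $3\zeta$ of $s_i$. All steps are ordinary.

**Case (b).** Call a step a *capture* if the clock of $w_t$ lies in a window, farther than $\varrho$ from both ends. This is decided before the step's sample is drawn. So the samples of the first $N$ captures, padded with fresh samples if needed, are independent draws from $\mathcal D$ and are independent of the seed. We show that SZO runs the streaming learner on these samples, after excluding two bad events.

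*Landing on an edge.* Delete window $i$ and keep all other randomness. The resulting run is independent of $c_i$. On $\Omega$, it agrees with the actual run up to and including the first iterate whose clock is at least $c_i-\varrho$. Each of its $T+1$ clock values is within $\varrho$ of at most one possible value of $c_i$. So, except with probability $N(T+1)/I\le\delta/10$, that first iterate has clock greater than $c_i+\varrho$, for every $i$.

*An inaccurate capture.* Consider a capture at which $Q_t\subset[-\rho,\rho]^k$ and $[u]$ is constant on $Q_t$. By (3), on $\Omega$ the update is

$$\frac1{4q}\sum_l\langle\sigma,z_l\rangle z_l,$$

up to an error of Euclidean norm at most $k^{3/2}\nu\Upsilon/\mu\le1/128$. We have $|\sigma|^2=\ell+1$. For a fixed unit vector $e$, Bernstein's inequality gives

$$
\Pr\Big(\Big|\frac1q\sum_l\langle\sigma,z_l\rangle\langle e,z_l\rangle-\langle\sigma,e\rangle\Big|>\frac1{32}\Big)\le2\exp\Big(-\frac q{C(\ell+1)}\Big).
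$$

Apply this at the first $N$ captures, to the $k$ coordinate vectors and the $\ell2^\lambda$ codewords. There are at most $\delta2^{O(\lambda)}$ such events. Take $q=C'(\ell+1)\lambda=O(b+\lambda)$ with $C'$ large. Then, except with probability $\delta/10$, each of these updates equals $\sigma/4$ up to $1/64$ in each of these directions.

*The induction.* Suppose round $i$ starts with the source register of $\bar w$ within $3\zeta$ of $s_{i-1}$. Clear brings the buffer within $3\zeta$ of zero. Ordinary steps change $w_t$ by at most $\zeta/8$ in each coordinate. So the first iterate with clock at least $c_i-\varrho$ produces a capture. Since $\beta=0$, the mean path receives the same increment as $w_t$. This has three effects.

1. The clock of $w_t$ moves beyond $c_i+15/64$. The clock of $\bar w$ never decreases, and the two clocks stay within $\zeta$ of each other. So the run never again comes within $\varrho$ of this window.
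2. Each register coordinate moves by at most $1/64$. So $[u]=s_{i-1}$ still holds within distance $2\zeta$ of $\bar w$. A register is disturbed at most twice before it is rewritten, so all non-clock coordinates stay in $[-1,K]$.
3. In each block of $\sigma/4$, the correct codeword leads every other in inner product by at least $1/8$. Within distance $2\zeta$ of $\bar w$, each inner product is off by at most $1/64+5\zeta\sqrt k<1/16$. So $\mathrm{dec}(r)=m_i$ there.

Lemma D.2 now applies to the rest of the Wait slot and to the Write slot, which brings $u'$ within $3\zeta$ of $s_i$.

**The output.** In both cases, the clock of $\bar w$ reaches $c_{\rm end}-2\zeta$ within $T$ steps. From then on $\psi=1$ on the cube. The clock advances by between $0$ and $\hat\eta$ per step, and it stops once it passes $c_{\rm end}+2\zeta$. The other coordinates do not move.

Therefore $U(\hat w_T;x,y)$ is smaller by $1$ at $y=h_{s_N}(x)$ than at the other label. Since $\nu<1/2$, the network predicts $h_{s_N}$. The errors total at most $\delta/5+3N\gamma$ in case (a) and $2\delta/5$ in case (b). Both are below $\delta$. ∎

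## E. Proof of Theorem 5.1

In both parts, the network is included in the seed.

**Part (b).** Put all perturbations in the seed. Each sample reports its $q$ loss differences, each of which takes at most $4\Lambda^2+1$ values. The learner stores all reports, and these determine the iterates.

**Part (a).** Measure $w$ in units of $\eta/(2q\mu\Lambda)$. Then $w_{t+1}=w_t+Y_t$, where $Y_t$ has the form in Proposition 3.1 with $A=2\Lambda^2$. Put $\epsilon=\delta/(4T)$, and take $J,R,D$ from that proposition with error $\epsilon$.

Let $\rho=2TqA\sqrt k/\epsilon$, so that $\rho^2\ge2J$. Since $\mathbb E|Y_t|\le qA\sqrt k$, all iterates satisfy $|w_t|\le\rho$ except with probability $\epsilon$. The simulator aborts if its iterate leaves this ball.

*Proposals.* Let $L=\lceil2D/\epsilon\rceil$ and $I=\lceil e\rho^kL/\epsilon\rceil$. For each step $t$ and each $l\le L$, the seed contains the following independent objects:

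- a uniform integer $j\in\{0,\dots,J\}$;
- a list of $I$ points drawn from $\mathcal N(0,\rho^2I_k)$;
- uniform coins for the acceptance tests below.

Given the current iterate $w$, we form proposal $l$ without using the sample. If $j=0$, the proposal is $w$. If $j\ge1$, the density ratio of $\mathcal N(w,jI_k)$ to $\mathcal N(0,\rho^2I_k)$ is at most

$$
\Big(\frac\rho{\sqrt j}\Big)^k\exp\frac{|w|^2}{2(\rho^2-j)}\le e\rho^k .
$$

Rejection sampling along the list thus selects a point with law $\mathcal N(w,jI_k)$, and fails with probability at most $e^{-L/\epsilon}\le\epsilon/L$. Up to total variation $\epsilon$, the proposals are therefore $w+Y^1,\dots,w+Y^L$ with independent $Y^l\sim R$.

*The message.* Let $Q$ be the law of the true update, given $w$ and the sample. By (6), $Q$ is absolutely continuous with respect to $R$. Accept proposal $l$ with probability $\min\{1,D^{-1}\frac{dQ}{dR}(Y^l)\}$. The message is the first accepted index, or a failure symbol.

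Apply Proposition 3.1 to the set $\{dQ/dR>D\}$. It shows that the measure $\min\{Q,DR\}$ has mass at least $1-\epsilon$. So the first accepted increment has law within $\epsilon$ of $Q$. No proposal is accepted with probability at most $(1-\frac1{2D})^L\le\epsilon$. The message has $\lceil\log_2(L+1)\rceil\le C(q+\lambda)$ bits.

*The memory.* The new iterate is either the old one or a point on one of the lists. So the state only needs to name the origin, a list position, or an abort. The new name is a function of the old name, the message and the seed. Since $\log D\le Ck\lambda$, it takes $\lceil\log_2(TLI+2)\rceil\le Ck\lambda$ bits.

The part of the seed used to form and test the proposals at step $t$ is independent of $w_t$. We can therefore couple the two processes step by step, with total error at most $3\epsilon T+\epsilon\le\delta$. The simulator outputs the network's predictor at its last iterate. ∎

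## F. Proof of Lemma 5.2

**Part (a).** Store the number of completed rounds along with the state. At each step the seed supplies a uniform guess $m\in\{0,1\}^b$, and a fresh sample reports whether $\phi_i(s_{i-1},\xi)=m$. If it does, complete round $i$ with message $m$. Each trial succeeds with probability exactly $2^{-b}$, and a successful guess has the law of the true message. Markov's inequality bounds the number of trials.

**Part (b).** Empirical frequencies answer statistical queries using one bit per sample.

Conversely, take a learner with bandwidth one, and add independent uniform thresholds $\alpha_i\in[0,1]$ to its seed. Define the *canonical run* on $\mathcal D$ by

$$m_i=\mathbb 1\{\pi_i>\alpha_i\},\qquad\pi_i=\Pr_{\mathcal D}(\phi_i(s_{i-1},\xi)=1).$$

This run has the law of the true run, and it is a function of $\mathcal D$ and the seed. Except with probability $\delta/2$, we have $|\pi_i-\alpha_i|>\delta/(4N)$ for all $i$. On that event, any estimates of the $\pi_i$ within $\delta/(4N)$ reproduce the canonical run. Taking $\delta=1/n$ gives an SQ learner.

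**Part (c).** Store the index of one of the $F$ distributions whose canonical run agrees with the messages so far. Together with the seed, this index determines those messages, and hence $s_{i-1}$.

Estimate $\pi_i$ with a counter over $O(N^2\delta^{-2}\log(N/\delta))$ samples, and compare the estimate with $\alpha_i$. Then replace the stored index by the first one that agrees with the extended sequence of messages. By Hoeffding's inequality, all estimates are within $\delta/(4N)$ except with probability $\delta/2$. On the two good events, the messages are those of the canonical run on the true distribution. In particular, a consistent index always exists. ∎

## G. Proofs of Theorem 5.3 and Its Corollaries

Take $\delta=1/n$ and $K=2^{\lceil\log_2n\rceil}$. For polynomial learners, every $\lambda$ above is then $O(\log n)$.

*Proof of Theorem 5.3.* Assume statement 1. Theorem 5.1(a) gives memory $O(k\log n)$ and bandwidth $O(q+\log n)$. This is statement 2 when $q\ge\log n$. Otherwise, Lemma 5.2(a) reduces the bandwidth to one, with polynomially many samples and $O(\log n)$ extra memory.

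Assume statement 2. If $q\ge\log n$, Theorem 4.2(b) gives $O(q)$ perturbations and dimension $O(k+q)=O(k)$. Otherwise, apply Lemma 5.2(a) and then Theorem 4.2(a) with one perturbation. Both routes preserve polynomial circuit size. ∎

*Proof of Corollary 5.4.* For constant $q$, Theorem 5.1(b) gives bandwidth $O(\log n)$. Lemma 5.2(a) and (b) then give an SQ learner. Conversely, Lemma 5.2(b) gives a learner with bandwidth one. It needs no more memory than its polynomially long sequence of messages, so Theorem 4.2(a) applies. This proves (a).

For a fixed seed, a learner with memory $S$ outputs at most $2^S$ predictors. Its average success probability on $F$ incompatible tasks is thus at most $2^S/F$. With Theorem 5.1(a), this gives the lower bound in (b). It also shows that $\log F$ is polynomial for an SQ-learnable family. The upper bound then follows from Lemma 5.2(c) and Theorem 4.2(a). ∎

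*Proof of Corollary 5.5.* A whole sample is a message of $n+1$ bits, so (a) follows from Theorem 4.2(b). Storing $2n$ samples and applying Gaussian elimination learns parities with memory $O(n^2)$. This gives (b).

For the bound on $k$ in (c), we use Raz (2016, Theorems 1 and 2):

> For every $c<1/20$ there is $\alpha>0$ such that any branching program with at most $cn^2$ bits of memory and at most $2^{\alpha n}$ samples identifies a uniformly random parity with probability $O(2^{-\alpha n})$.

Distinct parities disagree on half of the inputs, so an acceptable predictor identifies the parity. Fixing the best seed in Theorem 5.1(a) gives a branching program with memory $O(k\log n)$ and success probability $1-o(1)$. Hence $k=\Omega(n^2/\log n)$.

For the bounds on $q$, we include the standard Fourier argument. Write labels as bits. Let $\Pr_v$ denote the law of a sample under parity $v$, and $\Pr_*$ the uniform law on samples. For any $b$-bit message map $\phi$,

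$$
\Pr\nolimits_v(\phi=m)-\Pr\nolimits_*(\phi=m)=\mathbb E_*\big[\mathbb 1\{\phi=m\}(-1)^{y+\langle v,x\rangle}\big].
$$

By Bessel's inequality, the squares of these differences sum over $v$ to at most $\Pr_*(\phi=m)$. So the total variation distance between the two message laws, averaged over $v$, is at most

$$\sum_m\sqrt{2^{-n}\Pr\nolimits_*(\phi=m)}\le2^{(b-n)/2}.$$

Couple each run round by round with the run under $\Pr_*$, whose law does not depend on $v$. The average success probability is then at most $2^{-n}+N2^{(b-n)/2}$. For polynomial $N$, this forces $b\ge n-O(\log n)$.

Theorem 5.1(a) now gives $q=\Omega(n)$ for online learners, and Theorem 5.1(b) gives $q=\Omega(n/\log n)$ in general. ∎
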